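\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\rge}{\mathrm{rge}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\xb}{\bar x}
\newcommand{\zb}{\bar z}
\newcommand{\ssstar}{semismooth$^{*}$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Lipschitz hypothesis in criteria for strict proto-differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

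\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} The known coderivative criterion for strict proto-differentiability, and the known theorem that \ssstar\ mappings have this property almost everywhere, both assume that the graph is a Lipschitz manifold. We study how far this assumption can be relaxed for continuous mappings $F:\R^n\to\R^m$. If the graph of the coderivative at a point is an $m$-dimensional subspace and its value at zero has dimension at most one, then $F$ is strictly proto-differentiable there. With dimension two in place of one this fails for every modulus of continuity weaker than the Lipschitz one, even for gradients. Put $k=\min\{n,m\}$. If $F$ is \ssstar\ everywhere, then it is strictly proto-differentiable at $\Hd^n$-almost every point of its graph, provided that $k\le2$, or $F\in W^{1,k}_\loc$, or $F$ has modulus $t|\log t|^{1/k}$. The first two conditions are sharp, and the third is sharp up to the power of the logarithm. Namely, for $k\ge3$ and $1\le p<k$ we construct $F\in W^{1,p}_\loc$ with modulus $t|\log t|^{C}$ whose graph has continuously varying tangent planes, but which is not strictly proto-differentiable on a set of positive $\Hd^n$-measure. For $k\ge 3$ and any prescribed modulus weaker than the Lipschitz one, this set can have Hausdorff dimension $n$.
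}

\section{Introduction}

Strict proto-differentiability, as defined by Poliquin and Rockafellar \cite{PR96}, asks that the graph of a mapping be strictly smooth in the sense of \cite{Ro85}. Gfrerer \cite{Gf24} proved that a locally closed strictly smooth set is automatically a Lipschitz manifold. He deduced a list of point-based criteria \cite[Corollary 3.3]{Gf24}. For instance, a graphically Lipschitzian mapping is strictly proto-differentiable if and only if the graph of its limiting coderivative is a subspace, if and only if it is graphically regular, if and only if its generalized SC derivative is a singleton. By a theorem of Gfrerer and Outrata \cite[Corollary 4.3]{GO24}, a \ssstar\ mapping on $\R^n$ which is graphically Lipschitzian of dimension $n$ is strictly proto-differentiable at $\Hd^n$-almost every point of its graph.

In these statements the Lipschitz property is a hypothesis which must be checked separately. It cannot simply be deleted, as the two-valued mapping $x\mapsto\{\pm x^2\}$ in \cite{Gf24} shows. The complex cusp $z^2=w^3$ is even a topological manifold with continuously varying tangent planes which is not strictly smooth. In codimension one, sets with continuously varying tangent planes were described by Ghomi and Howard \cite{GH14}. We ask what happens for a single-valued continuous mapping $F:\R^n\to\R^m$. The answer depends on $k=\min\{n,m\}$, and it is different at a given point and almost everywhere.

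Suppose that $\gph D^*F(\xb)$ is a subspace of dimension $m$. Lipschitz continuity near $\xb$ then amounts to $D^*F(\xb)(0)=\{0\}$. We will show that $\dim D^*F(\xb)(0)\le1$ already suffices for strict proto-differentiability (Theorem \ref{ThPoint}). Beyond this, no modulus of continuity $\mu$ with $\mu(t)/t\to\infty$ can replace the Lipschitz condition, even for gradients in the plane (Proposition \ref{PropGrad}).

The almost everywhere theorem reaches further. We prove it for continuous, everywhere \ssstar\ mappings if $k\le2$, or $F\in W^{1,k}_\loc$, or $F$ has modulus $t|\log t|^{1/k}$ (Theorem \ref{ThAE}). Our main result, Theorem \ref{ThMain}, shows where it ends. For $k\ge3$ and $1\le p<k$ there is a mapping in $W^{1,p}_\loc$, H\"older continuous of every order below one, which is \ssstar\ and satisfies the three criteria above at \emph{every} point, but is not strictly proto-differentiable on a set of positive $\Hd^n$-measure. Its modulus is $t|\log t|^C$. We do not determine the critical power of the logarithm.

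The singularities in question are branch points, and several of our tools come from geometric function theory. The deformation of Cantor sets in Section 5 goes back to Ponomarev \cite{Po71}. Discrete open Sobolev mappings whose branch set or its image has positive measure were constructed by Guo, Hencl and Tengvall \cite{GHT20}. Here we need in addition that the tangent planes of the graph extend continuously over the whole branch set, together with an almost Lipschitz modulus. Lemma \ref{LemPorous} follows the known route from Newman's theorem to porosity of branch sets, cf.\ \cite{GW16,Lu19}. Openness of the projection onto a tangent plane, which we use in Lemma \ref{LemCoord}, is also the starting point of \cite{GH14}.

Section 2 collects the definitions and the results that we quote. Section 3 treats a single reference point, Section 4 contains the almost everywhere theorem, and Section 5 the construction.

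We write $\B_r(x)$ for an open ball, $\Hd^n$ for the $n$-dimensional Hausdorff measure and $\nabla F$ for the Jacobian. For a square matrix $M$ we put $\rge(M,I)=\{(Mw,w)\mid w\in\R^k\}$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\section{Definitions and auxiliary results}

\subsection{Strictly smooth sets}

Let $\Omega\subset\R^N$ be closed and $\zb\in\Omega$. The tangent cone $T_\Omega(\zb)$ is the outer limit of $(\Omega-\zb)/t$ as $t\downarrow0$. The regular tangent cone $\widehat T_\Omega(\zb)$ and the paratingent cone $T^P_\Omega(\zb)$ are the inner and the outer limit of $(\Omega-z)/t$ as $t\downarrow0$ and $z\to\zb$ in $\Omega$. The regular normal cone is the polar $\widehat N_\Omega(\zb)=T_\Omega(\zb)^\circ$, and the limiting normal cone $N_\Omega(\zb)$ is the outer limit of $\widehat N_\Omega(z)$ as $z\to\zb$ in $\Omega$. The mapping $N_\Omega$ has closed graph, $\widehat T_\Omega\subset T_\Omega\subset T^P_\Omega$, and $\widehat T_\Omega(\zb)=N_\Omega(\zb)^\circ$ by \cite[Theorem 6.28]{RW98}.

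The set $\Omega$ is \emph{strictly smooth} at $\zb$ if $\widehat T_\Omega(\zb)=T^P_\Omega(\zb)$. It is a \emph{Lipschitz manifold} of dimension $d$ around $\zb$ if, after a $C^1$ change of coordinates, it is locally the graph of a Lipschitz mapping on an open subset of $\R^d$. It is \emph{\ssstar} at $\zb$, cf.\ \cite{GO21}, if for every $\epsilon>0$ there is $\delta>0$ with
\begin{equation}\label{EqSS}
|\skalp{z^*,z-\zb}|\le\epsilon\norm{z^*}\norm{z-\zb}\qquad\text{for all }z\in\Omega\cap\B_\delta(\zb),\ z^*\in N_\Omega(z).
\end{equation}

\begin{theorem}[{\cite[Lemma 2.2, Proposition 3.1, Theorem 3.2]{Gf24}}]\label{ThGf}
\begin{enumerate}
\item[(i)] If $\Omega$ is strictly smooth at $\zb$, then $T_\Omega(\zb)$ is a subspace, $N_\Omega(\zb)=T_\Omega(\zb)^\perp$, and $\Omega$ is a Lipschitz manifold of dimension $\dim T_\Omega(\zb)$ around $\zb$.
\item[(ii)] If $\Omega$ is a Lipschitz manifold around $\zb$ and $N_\Omega(\zb)$ is a subspace, then $\Omega$ is strictly smooth at $\zb$.
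\end{enumerate}
\end{theorem}

\subsection{Mappings with continuous tangent planes}

From now on $F:\R^n\to\R^m$ is continuous, $\Omega=\gph F$ and $k=\min\{n,m\}$. We call $F$ strictly proto-differentiable, or \ssstar, at $x$ if $\Omega$ is strictly smooth, or \ssstar, at $z=(x,F(x))$. The coderivative is $D^*F(x)(y^*)=\{x^*\mid(x^*,-y^*)\in N_\Omega(z)\}$, and the \emph{exceptional set} is
\[\Sigma_F:=\{z\in\gph F\mid \gph F\text{ is not strictly smooth at }z\}.\]

\begin{definition}
$F$ is \emph{tangentially smooth} if $T_\Omega(z)$ is an $n$-dimensional subspace for every $z\in\Omega$ and depends continuously on $z$.
\end{definition}

For such a mapping we have at every point
\[N_\Omega(z)=\widehat N_\Omega(z)=T_\Omega(z)^\perp,\qquad\widehat T_\Omega(z)=T_\Omega(z).\]
Thus $\gph D^*F(x)$ is an $m$-dimensional subspace and $F$ is graphically regular. The generalized SC derivative, which is the set of limits of tangent subspaces at nearby points, equals $\{T_\Omega(z)\}$. Moreover $F$ is \ssstar\ everywhere, since a failure of \eqref{EqSS} would give, in the limit, a tangent and a normal at $\zb$ which are not orthogonal. So, except for the Lipschitz requirement, conditions (iii) and (v)--(viii) of \cite[Corollary 3.3]{Gf24} hold everywhere.

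\begin{lemma}\label{LemCrit}
Let $F:\R^k\to\R^k$ be continuous and open. Let $M:\R^k\to\R^{k\times k}$ be continuous, and assume that for every $x$
\begin{equation}\label{EqExp}
x'-x=M(x)\big(F(x')-F(x)\big)+o\big(\norm{F(x')-F(x)}\big)\qquad\text{as }x'\to x.
\end{equation}
Then $T_\Omega(x,F(x))=\rge(M(x),I)$, so that $F$ is tangentially smooth. If $F$ is injective on no neighborhood of $x$, then $(x,F(x))\in\Sigma_F$.
\end{lemma}
\begin{proof}
The inclusion ``$\subset$'' follows from \eqref{EqExp}. Given $w\in\R^k$, openness yields points $x_t\to x$ with $F(x_t)=F(x)+tw$ for small $t>0$. Then $(x_t-x)/t\to M(x)w$, which proves ``$\supset$''. Pairs of distinct points with equal values which converge to $x$ produce a paratingent vector $(u,0)$ with $u\ne0$. This vector is not in $\rge(M(x),I)$.
\end{proof}

\subsection{Open mappings}

A closed-graph multifunction $\Gamma$ is \emph{metrically regular} around a point of its graph if $\dist(z,\Gamma^{-1}(\eta))\le\kappa\,\dist(\eta,\Gamma(z))$ for some $\kappa>0$ and all $(z,\eta)$ near this point. By the Mordukhovich criterion \cite[Theorem 9.43]{RW98}, this holds if and only if the coderivative at that point satisfies $0\in D^*\Gamma(\eta^*)$ only for $\eta^*=0$.

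A mapping is \emph{discrete} if its fibers consist of isolated points. Its \emph{branch set} $B_f$ consists of the points near which it is not injective.

\begin{theorem}\label{ThOpen}
Let $V\subset\R^v$ be an open ball, $v\ge2$, and let $f:V\to\R^v$ be continuous, open and discrete.
\begin{enumerate}
\item[(i)] {\rm(\v Cernavski\u{\i}, V\"ais\"al\"a; see \cite{Va66}, \cite[Section I.4]{Ri93})} The local indices $i(u)$ of $f$ are all positive or all negative, and $u\notin B_f$ if and only if $|i(u)|=1$. For a ball $D$ with $\bar D\subset V$ and $y\notin f(\partial D)$, the degree $\deg(f,D,y)$ is the sum of $i(u)$ over $u\in D\cap f^{-1}(y)$.
\item[(ii)] {\rm(Sto\"{\i}low; see \cite{LP20})} If $v=2$, then $B_f$ is discrete, hence countable.
\item[(iii)] {\rm(Mal\'y and Martio \cite{MM95})} If $f\in W^{1,v}_\loc$, then $f$ maps Lebesgue null sets to null sets.
\end{enumerate}
\end{theorem}

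\subsection{Moduli and gauges}

We say that $F$ has \emph{modulus} $\mu$ if $\norm{F(x)-F(x')}\le C\mu(\norm{x-x'})$ whenever $\norm{x-x'}$ is positive and sufficiently small. A modulus is \emph{weaker than Lipschitz} if $\mu(t)/t\to\infty$ as $t\downarrow0$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le1$. A \emph{gauge} is a function
\[\ell(t)=2+\sum_{\nu\ge1}\chi\big(\log(1/t)-\tau_\nu\big),\qquad t>0,\]
where $\tau_1\ge0$ and $\tau_{\nu+1}\ge\tau_\nu+2$. It is smooth and nonincreasing, equals $2$ for $t\ge1$, and tends to $\infty$ as $t\downarrow0$. Further,
\begin{equation}\label{EqGauge}
|t\ell'(t)|\le1,\qquad|t^2\ell''(t)|\le C,\qquad\ell(\alpha t)\le\ell(t)+\log(1/\alpha)\quad(0<\alpha\le1).
\end{equation}
If $h(t)\to\infty$ as $t\downarrow0$, then a sufficiently sparse sequence $\tau_\nu$ gives a gauge with $\ell\le h$ near $0$. The choice $\tau_\nu=2\nu$ gives the \emph{logarithmic gauge}, for which $\ell(t)\asymp1+\log(1/t)$ on $(0,1]$.

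Put $R(t)=t\ell(t)$ and $R(0)=0$. Then $\ell/2\le R'\le\ell$, and $R(\alpha t)\le\alpha R(t)$ for $\alpha\ge1$. Suppose that $g:\R^2\to\R^2$ is $C^1$ off the origin, with $\norm{g(w)}\le CR(\norm w)$ and $\norm{\nabla g(w)}\le C\ell(\norm w)$. Then
\begin{equation}\label{EqPlanar}
\norm{g(w)-g(w')}\le CR(\norm{w-w'}).
\end{equation}
Indeed, let $t=\norm{w-w'}$. If $\norm w\le2t$, both values have norm at most $CR(3t)$. Otherwise the segment $[w,w']$ has distance at least $t$ from the origin, and we integrate along it.

\section{Point-based criteria without Lipschitz continuity}

Let $\zb=(\xb,F(\xb))$, and assume that $N_\Omega(\zb)=L^\perp$ for an $n$-dimensional subspace $L$. Put $v=\dim D^*F(\xb)(0)$. The space $D^*F(\xb)(0)$ is the orthogonal complement of the projection of $L$ onto $\R^n$. Hence $\{y\mid(0,y)\in L\}$ has dimension $v$ as well, and $v\le k$.

After orthogonal changes of coordinates in $\R^n$ and in $\R^m$, we may assume that the projection of $L$ is $\R^{n-v}\times\{0\}$ and that $\{y\mid(0,y)\in L\}=\R^v\times\{0\}$. Write $x=(s,u)\in\R^{n-v}\times\R^v$ and $y=(y',y'')\in\R^v\times\R^{m-v}$, and define
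\begin{equation}\label{EqP}
\Pi(s,u,y',y'')=(s,y'),\qquad P(x)=\Pi(x,F(x))=:(s,f_s(u)).
\end{equation}
Factors of dimension zero are to be omitted. By construction $L\cap\ker\Pi=\{0\}$.

\begin{lemma}\label{LemCoord}
In this setting there is a product of open balls $U=U_1\times U_2$ containing $\xb$ with the following properties.
\begin{enumerate}
\item[(i)] $P$ is open on $U$. For $s\in U_1$, the mapping $f_s$ is open and metrically regular around every point of $U_2$.
\item[(ii)] If $P$ is injective near $x\in U$, then $\Omega$ is a Lipschitz manifold around $(x,F(x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma(z)=\{\Pi z\}$ for $z\in\Omega$ and $\Gamma(z)=\emptyset$ otherwise. Its coderivative at $(\zb,\Pi\zb)$ is $\eta^*\mapsto\Pi^T\eta^*+L^\perp$. Since $\Pi L=\R^n$, this set contains $0$ only for $\eta^*=0$. So $\Gamma$ is metrically regular. Hence there are $\kappa>0$, a product of balls $U\ni\xb$ and an open set $Y\supset P(U)$ such that for all $x\in U$ and $\eta\in Y$ some $\tilde x$ satisfies
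\begin{equation}\label{EqMR}
P(\tilde x)=\eta,\qquad\norm{(\tilde x,F(\tilde x))-(x,F(x))}\le\kappa\norm{\eta-P(x)}.
\end{equation}
As $P$ preserves the coordinate $s$, this proves (i).

Now let $P$ be injective near $x$, and let $x_1,x_2$ be close to $x$. We apply \eqref{EqMR} to $x_1$ and $\eta=P(x_2)$. The point $\tilde x$ is close to $x$, so it equals $x_2$. Thus $\Pi|_\Omega$ has locally a Lipschitz inverse, defined on an open set. In other words, $\Omega$ is locally the graph of a Lipschitz mapping $(s,y')\mapsto(u,y'')$.
\end{proof}

\begin{theorem}\label{ThPoint}
Let $F:\R^n\to\R^m$ be continuous. Assume that $\gph D^*F(\xb)$ is an $m$-dimensional subspace and that $\dim D^*F(\xb)(0)\le1$. Then $F$ is strictly proto-differentiable at $\xb$. The second assumption holds automatically if $\min\{n,m\}=1$.
\end{theorem}
\begin{proof}
If $v=0$, then $P$ is the identity. If $v=1$, every $f_s$ is a continuous open function on an interval. It has no local extrema and is therefore injective. In both cases $P$ is injective on $U$, and we conclude by Lemma \ref{LemCoord}(ii) and Theorem \ref{ThGf}(ii).
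\end{proof}

The bound on $\dim D^*F(\xb)(0)$ cannot be raised, however close to Lipschitz the mapping is.

\begin{proposition}\label{PropGrad}
For every modulus $\mu$ weaker than Lipschitz there is $\varphi\in C^1(\R^2)$ such that $F=\nabla\varphi$ has modulus $\mu$, is tangentially smooth, and is not strictly proto-differentiable at $0$.
\end{proposition}
\begin{proof}
Choose a gauge with $R\le\mu$ near $0$. In polar coordinates let $\psi=r^2\cos3\vartheta$ and $\varphi=(\ell(r)+D)\psi$, where $D$ is a large constant. For $r>0$ we have $2r\le\norm{\nabla\psi}\le3r$, the Hessian $\nabla^2\psi$ is bounded, and
\[\det\nabla^2\psi=-14\cos^23\vartheta-9\sin^23\vartheta\le-9.\]
By \eqref{EqGauge},
\[\nabla\varphi=(\ell+D)\nabla\psi+O(r),\qquad\nabla^2\varphi=(\ell+D)\nabla^2\psi+O(1),\]
with constants independent of $D$. For large $D$ it follows that
\[\norm F\asymp R(r),\qquad\norm{\nabla F}\le C\ell(r),\qquad\norm{(\nabla F)^{-1}}\le C/\ell(r).\]
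By \eqref{EqPlanar}, $F$ has modulus $\mu$.

The set $F(\R^2\setminus\{0\})$ is open and closed in $\R^2\setminus\{0\}$, so $F$ is onto. Together with $\norm F\asymp R(r)$ this shows that $F$ is open also at the origin. Lemma \ref{LemCrit} now applies with $M=(\nabla F)^{-1}$ off the origin and $M(0)=0$. Since $\varphi$ is odd, $F$ is even, and hence it is not injective near $0$.
\end{proof}

\begin{remark}
In particular, prox-regularity in \cite[Corollary 4.2]{Gf24} cannot be replaced by continuous differentiability with a gradient of any modulus weaker than Lipschitz.
\end{remark}

\section{Strict proto-differentiability almost everywhere}

We first extract from the \ssstar\ property the information which is needed to apply Section 3.

\begin{lemma}\label{LemSS}
Let $F$ be continuous and \ssstar\ at every point.
\begin{enumerate}
\item[(i)] The points of strict smoothness are dense in $\Omega$, and at each of them $\dim N_\Omega(z)=m$.
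\item[(ii)] For every $z\in\Omega$ and $w\in T_\Omega(z)$, the cone $N_\Omega(z)$ contains an $m$-dimensional subspace orthogonal to $w$.
\item[(iii)] $N_\Omega(z)$ is an $m$-dimensional subspace for $\Hd^n$-almost every $z\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_{\epsilon,j}$ be the set of all $\zb\in\Omega$ for which \eqref{EqSS} holds with $\delta=1/j$. These sets are closed, and $\Omega=\bigcup_jE_{\epsilon,j}$ for every $\epsilon>0$.

ad (i): By Baire's theorem, the union $O_\epsilon$ of the relative interiors of the sets $E_{\epsilon,j}$ is dense in $\Omega$. For a closed ball $D$ with rational center and radius, the set $\{z\mid N_\Omega(z)\cap D\ne\emptyset\}$ is closed, so its relative boundary is nowhere dense. Hence the points which lie in all $O_{1/l}$, $l\in\mathbb N$, and in none of these boundaries are dense. Let $z$ be such a point. Then $N_\Omega$ is inner semicontinuous at $z$.

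Take $z^*\in N_\Omega(z)$ and a paratingent vector $w=\lim(z_\nu'-z_\nu)/t_\nu$, where $z_\nu,z_\nu'\to z$ in $\Omega$. Choose $z_\nu^*\in N_\Omega(z_\nu)$ with $z_\nu^*\to z^*$. For each $l$ there is $j$ such that $z_\nu'\in E_{1/l,j}$ for large $\nu$. Therefore $|\skalp{z^*,w}|\le\norm{z^*}\norm w/l$ for all $l$. This gives $T^P_\Omega(z)\subset N_\Omega(z)^\circ=\widehat T_\Omega(z)$, which is strict smoothness.

At any point of strict smoothness, Theorem \ref{ThGf}(i) and invariance of domain give $\dim T_\Omega(z)=n$, and hence $\dim N_\Omega(z)=m$.

ad (ii): By (i) we can write $w=\lim(z_\nu-z)/t_\nu$ with $t_\nu\downarrow0$ and points $z_\nu$ of strict smoothness. A subsequence of the subspaces $N_\Omega(z_\nu)$ converges to an $m$-dimensional subspace contained in $N_\Omega(z)$. By \eqref{EqSS} it is orthogonal to $w$.

ad (iii): Suppose that $N_\Omega(z)$ is not an $m$-dimensional subspace. By (ii) it contains one, so there is an $(m+1)\times(n+m)$ matrix $Z$ of full row rank whose rows lie in $N_\Omega(z)$. Choose a rational matrix $Z_0$ with least singular value $\sigma_0>0$ such that $\norm{Z-Z_0}\le\sigma_0/4$. Let $E(Z_0)$ be the set of all $z$ which admit such a matrix $Z$ for the given $Z_0$.

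Let $\epsilon$ be small, depending only on $Z_0$. If $z,z'\in E(Z_0)\cap E_{\epsilon,j}$ and $\norm{z-z'}<1/j$, then \eqref{EqSS} gives $\norm{Z(z-z')}\le\frac{\sigma_0}4\norm{z-z'}$. Hence $\norm{Z_0(z-z')}\le\frac{\sigma_0}2\norm{z-z'}$, so the component of $z-z'$ orthogonal to $\ker Z_0$ has norm at most $\frac12\norm{z-z'}$. Thus $E(Z_0)\cap E_{\epsilon,j}$ is locally a Lipschitz graph over a subset of the $(n-1)$-dimensional space $\ker Z_0$. The points in question are covered by countably many such sets.
\end{proof}

\begin{lemma}\label{LemPorous}
Let $f:V\to\R^v$ be as in Theorem \ref{ThOpen}. Assume that $f$ is metrically regular around every point and has modulus $t|\log t|^{1/v}$. Then $f(B_f)$ is a Lebesgue null set.
\end{lemma}
\begin{proof}
After a reflection we may assume that the indices are positive. Fix $d\ge2$, put $B^d=\{u\mid i(u)=d\}$, and let $u_0\in B^d$. Choose an open ball $D$ centered at $u_0$ with $\bar D\subset V$ and $\bar D\cap f^{-1}(f(u_0))=\{u_0\}$. Let $Y$ be a small open ball centered at $f(u_0)$ which misses $f(\partial D)$, and let $Y'$ be the concentric ball of half the radius.

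For $y\in Y$ the indices of the points of $\Phi(y):=D\cap f^{-1}(y)$ add up to $d$. Therefore
\[f(B^d\cap D)\cap Y\subset E:=\{y\in Y\mid\Phi(y)\text{ is a singleton}\}.\]
By Lindel\"of's theorem it suffices to show that $E\cap Y'$ is null.

The sets $\Phi(y)$ shrink to $u_0$ as $y\to f(u_0)$. So, for $Y$ small, they lie in the concentric half of $D$, and metric regularity gives
\begin{equation}\label{EqDiam}
\diam\Phi(y)\le2\kappa\,\dist(y,E),\qquad y\in Y.
\end{equation}
The barycenter $g(y)=\frac1d\sum_{u\in\Phi(y)}i(u)u$ is continuous on $Y$, because degrees on small balls around the points of $\Phi(y)$ are locally constant in $y$.

Let $y_1\in E\cap Y'$ and $\Phi(y_1)=\{u_1\}$. For $t$ below a bound independent of $y_1$, the ball $\B=\B_t(u_1)$ satisfies $\bar\B\subset D$ and $f(\bar\B)\subset Y$. We claim that $\diam\Phi(f(u))\ge t$ for some $u\in\bar\B$.

Assume the contrary. Then $\norm{g(f(u))-u}<t$ on $\bar\B$, and so $\deg(g\circ f,\B,u_1)=1$. Extend $g$ continuously from $f(\bar\B)$ to $\R^v$. The product formula \cite[Theorem 5.1]{De85} gives
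\[1=\sum_O\deg(f,\B,O)\deg(g,O,u_1),\]
where $O$ runs through the bounded components of $\R^v\setminus f(\partial\B)$. If a term is nonzero, then $O\subset f(\B)$ and $O$ contains a point $y$ with $g(y)=u_1$. The set $\Phi(y)$ has diameter less than $t$ and $u_1$ lies in its convex hull. Hence $\Phi(y)\subset\B$ and $\deg(f,\B,O)=d$. So $d$ divides $1$, a contradiction.

By the claim and \eqref{EqDiam}, there is a point $y$ with
\[\norm{y-y_1}\le Ct|\log t|^{1/v},\qquad\dist(y,E)\ge t/(2\kappa).\]
We use this with $t=c\,2^{-j}j^{-1/v}$ and $c$ small. Put $l_j=\lceil v^{-1}\log_2j\rceil+l_0$, where $l_0$ is a large integer. For all $j\ge j_0$, with $j_0$ large, every dyadic cube of side $2^{-j}$ contains a dyadic cube of side $2^{-j-l_j}$ which misses $E\cap Y'$. This is clear if the concentric half of the cube misses $E\cap Y'$. Otherwise we take $y_1$ in this half.

Let $j_{\nu+1}=j_\nu+l_{j_\nu}$. When we pass from generation $j_\nu$ to $j_{\nu+1}$, the total volume of the dyadic cubes meeting $E\cap Y'$ is multiplied by at most $1-c/j_\nu$. Since $\sum_\nu1/j_\nu\ge\sum_{j\ge j_0}1/(jl_j)=\infty$, the set $E\cap Y'$ is null.
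\end{proof}

\begin{theorem}\label{ThAE}
Let $F:\R^n\to\R^m$ be continuous and \ssstar\ at every point, and put $k=\min\{n,m\}$. Then $\Hd^n(\Sigma_F)=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k\le2$;
\item[(b)] $F\in W^{1,k}_\loc(\R^n;\R^m)$;
\item[(c)] $F$ has modulus $t|\log t|^{1/k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma'$ be the set of all $z\in\Sigma_F$ at which $N_\Omega(z)$ is an $m$-dimensional subspace. By Lemma \ref{LemSS}(iii) it suffices to show that $\Sigma'$ is $\Hd^n$-null near each of its points. Fix $\zb\in\Sigma'$ and use the coordinates \eqref{EqP} and the set $U$ of Lemma \ref{LemCoord}. By Theorem \ref{ThPoint} we have $2\le v\le k$.

After shrinking $U$, we have $T_\Omega(z)\cap\ker\Pi=\{0\}$ for all $z\in\Omega$ lying over $U$. Otherwise there are $z_\nu\to\zb$ and unit vectors $w_\nu\in T_\Omega(z_\nu)\cap\ker\Pi$. By Lemma \ref{LemSS}(ii), each $w_\nu$ is orthogonal to an $m$-dimensional subspace contained in $N_\Omega(z_\nu)$. These subspaces converge to $L^\perp$, and we obtain a unit vector in $L\cap\ker\Pi$, which is impossible.

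Consequently, for each $z$ over $U$ there is $j\in\mathbb N$ with
\[\norm{z'-z}\le j\norm{\Pi(z'-z)}\qquad\text{for all }z'\in\Omega\cap\B_{1/j}(z).\]
Hence $P$ and all $f_s$ are discrete, and the part of $\Omega$ over $U$ is a countable union of sets on which $\Pi$ has a Lipschitz inverse. It remains to prove that $P(X)$ is Lebesgue null, where $X=\{x\in U\mid(x,F(x))\in\Sigma'\}$.

ad (a), (c): Let $B_P$ be the branch set of $P|_U$. By Lemma \ref{LemCoord}(ii) and Theorem \ref{ThGf}(ii) we have $X\subset B_P$. Moreover, $(s,u)\in B_P$ implies $u\in B_{f_s}$. To see this, let $f_s$ be injective on a closed ball $\bar D\subset U_2$ centered at $u$. Then $\deg(f_{s'},D,f_{s'}(u'))=\pm1$ for all $(s',u')$ near $(s,u)$. By Theorem \ref{ThOpen}(i), $u'$ is the only point of its fiber in $D$, so $P$ is injective near $(s,u)$.

In case (a) we have $v=2$, and $f_s(B_{f_s})$ is countable by Theorem \ref{ThOpen}(ii). In case (c) this set is null by Lemma \ref{LemPorous}, since $v\le k$. The set $P(B_P)$ is $\sigma$-compact, hence null by Fubini's theorem.

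ad (b): There is a Borel null set $Z\subset\R^n$ off which all partial derivatives of $F$ exist. Let $x\notin Z$ be such that $N_\Omega(x,F(x))$ is an $m$-dimensional subspace. By Lemma \ref{LemSS}(ii) this subspace is orthogonal to the tangent vectors $(e_i,\partial_iF(x))$. So $D^*F(x)(0)=\{0\}$, and Theorem \ref{ThPoint} applies at $x$. This shows $X\subset Z$.

For almost every $s$, the section $Z_s=\{u\in U_2\mid(s,u)\in Z\}$ is null and $f_s\in W^{1,v}_\loc$. Then $f_s(Z_s)$ is null by Theorem \ref{ThOpen}(iii). The set $P(Z\cap U)$ is analytic, thus measurable, and it is null by Fubini's theorem.
\end{proof}

\section{Tangentially smooth mappings with a large exceptional set}

Let $k\ge3$. We write points of $\R^k$ as $\zeta=(w,\xi)\in\mathbb C\times\R^{k-2}$ and call $\Ax=\{w=0\}$ the axis. Our mapping will wind twice around the axis, and we will bend the axis through a Cantor set in the domain and through a thicker Cantor set in the range.

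Let $Q=[-1,1]^k$ and $N=2^k$. Let $b_1,\dots,b_N$ be the points of $\{\pm\frac12\}^k$, and fix distinct points $c_1,\dots,c_N\in\Ax\cap(-\frac12,\frac12)^k$.

\begin{lemma}\label{LemCell}
There is $\theta\in(0,\frac18)$ such that the cubes $c_i+\theta Q$ are pairwise disjoint, lie in $\frac12Q$, and have the following property. For every $a\in[\frac14,\frac12)$ there is a $C^\infty$ diffeomorphism $h_a$ of $\R^k$, equal to the identity outside a compact subset of ${\rm int}\,Q$, such that
\[h_a(c_i+\theta x)=b_i+ax\qquad(x\in Q,\ 1\le i\le N).\]
Both $h_a$ and $h_a^{-1}$ are Lipschitz with constant $C(1-2a)^{-2k}$, where $C$ does not depend on $a$.
\end{lemma}
\begin{proof}
The space of $N$-tuples of distinct points of ${\rm int}\,Q$ is connected. Hence there are smooth paths $\gamma_i:[0,1]\to{\rm int}\,Q$ from $c_i$ to $b_i$ whose positions are distinct at each time. For small $\theta$, the cubes $\gamma_i(t)+2\theta Q$ are pairwise disjoint and lie in ${\rm int}\,Q$. Let $\chi_0$ be a smooth function which equals $1$ on $Q$ and is supported in $2Q$. The time-one map $h$ of the vector field $\sum_i\chi_0((x-\gamma_i(t))/\theta)\gamma_i'(t)$ satisfies $h(c_i+\theta x)=b_i+\theta x$ for $x\in Q$.

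Put $g=1-2a$. Choose an odd $C^\infty$ function $\phi$ on $\R$ with $g/2\le\phi'\le1/\theta$, which equals $at/\theta$ for $|t|\le2\theta$ and equals $t$ outside a compact subset of $(-1,1)$. This is possible because $\phi$ has to increase by $g$ on $[2\theta,1]$. Choose a smooth $\chi_1:\R^{k-1}\to[0,1]$ with compact support in $(-1,1)^{k-1}$, equal to $1$ on $[-2a,2a]^{k-1}$, with $\norm{\nabla\chi_1}\le C/g$. Let $\hat x_l$ denote $x$ with the $l$-th coordinate deleted, and put
\[\psi_l(x)=x+\chi_1(\hat x_l)\big(\phi(x_l)-x_l\big)e_l,\qquad\psi=\psi_k\circ\dots\circ\psi_1.\]
The Jacobian of $\psi_l$ differs from the identity only in row $l$. In this row the diagonal entry lies in $[g/2,1/\theta]$ and the other entries are bounded by $C/g$. So $\psi_l$ is a diffeomorphism, and $\psi_l^{\pm1}$ have Lipschitz constant $Cg^{-2}$. Also $\psi(2\theta x)=2ax$ for $x\in Q$.

We obtain $h_a$ by following $h$ with the diffeomorphism which sends $b_i+\frac12x$ to $b_i+\frac12\psi(x)$ for $x\in Q$, $1\le i\le N$, and is the identity outside $Q$.
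\end{proof}

Let $(a_j)_{j\ge1}$ be a sequence in $[\frac14,\frac12)$, and put $r_0=1$, $r_j=a_1\cdots a_j$. For a word $\sigma=(i_1,\dots,i_j)$ in $\{1,\dots,N\}$ of length $j\ge0$ define
\[S_\sigma(x)=\sum_{l=1}^j\theta^{l-1}c_{i_l}+\theta^jx,\qquad\tilde S_\sigma(x)=\sum_{l=1}^jr_{l-1}b_{i_l}+r_jx.\]
We call $Q_\sigma=S_\sigma(Q)$ a \emph{model cube} and $\tilde Q_\sigma=\tilde S_\sigma(Q)$ an \emph{image cube} of generation $j$. In both families the cubes of one generation are pairwise disjoint. The model cubes determine a Cantor set $K_0\subset\Ax$, and the image cubes a Cantor set $K$.

Let $H_0$ be the identity. Define $H_{j+1}=\tilde S_\sigma\circ h_{a_{j+1}}\circ S_\sigma^{-1}$ on each model cube $Q_\sigma$ of generation $j$, and $H_{j+1}=H_j$ elsewhere. By induction, $H_j$ is a diffeomorphism which equals $\tilde S_\sigma\circ S_\sigma^{-1}$ on each such cube. The sequence $H_j$ converges uniformly to a homeomorphism $H$ with $H(Q_\sigma)=\tilde Q_\sigma$ for all $\sigma$. Outside the model cubes of generation $j$ we have $H=H_j$. So $H$ is a diffeomorphism from $\R^k\setminus K_0$ onto $\R^k\setminus K$. We call $H$ the homeomorphism \emph{associated with} $(a_j)$.

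For $\zeta\ne\zeta'$ let $\iota(\zeta,\zeta')$ be the largest generation of a model cube containing both points, and $0$ if there is no such cube. Put
\[\delta(\zeta)=\dist(\zeta,K_0),\qquad\Delta(\zeta,\zeta')=\norm{\zeta-\zeta'}+\delta(\zeta)+\delta(\zeta').\]
Then
\begin{equation}\label{EqLevel}
\theta^{\iota(\zeta,\zeta')}\asymp\min\{1,\Delta(\zeta,\zeta')\}.
\end{equation}
Indeed, let $j=\iota(\zeta,\zeta')$. If $j\ge1$, then $\Delta\le6\sqrt k\,\theta^j$. On the other hand, a point of $K_0$ nearest to $\zeta$ is within distance $\Delta$ of both points, and it lies in the concentric half of a model cube of generation $j+1$. So $\Delta\ge\theta^{j+1}/2$.

We now fix a gauge $\ell$ and put $\ell_j=\ell(\theta^j)$ and $\gamma=8k$. By \eqref{EqGauge}, $\ell_j\le\ell_{j+1}\le\ell_j+\log(1/\theta)$.

\begin{lemma}\label{LemDist}
Assume that $1-2a_j\ge\ell_j^{-2}$ for all $j\ge1$. Then, for $\zeta\ne\zeta'$ and $j=\iota(\zeta,\zeta')$,
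\[c\,\ell_j^{-\gamma}\,\frac{r_j}{\theta^j}\le\frac{\norm{H(\zeta)-H(\zeta')}}{\norm{\zeta-\zeta'}}\le C\ell_j^{\gamma}\,\frac{r_j}{\theta^j}.\]
\end{lemma}
\begin{proof}
Let $Q_\sigma$ be the model cube of generation $j$ containing both points; for $j=0$ let $\sigma$ be the empty word. On $Q_\sigma$, and for $j=0$ on all of $\R^k$, we have
\[H_{j+2}=\tilde S_\sigma\circ h_{a_{j+1}}\circ\hat h\circ S_\sigma^{-1}.\]
Here $\hat h(c_i+\theta x)=c_i+\theta h_{a_{j+2}}(x)$ for $x\in Q$, and $\hat h$ is the identity elsewhere. Both $h_{a_{j+1}}$ and $\hat h$ are bi-Lipschitz with constant $C\ell_j^{4k}$. This proves the assertion if neither point lies in a model cube of generation $j+2$.

Otherwise, let $\zeta\in Q_{\sigma ii'}$, say. Then $\zeta'\notin Q_{\sigma i}$, and therefore $H(\zeta)\in\tilde Q_{\sigma ii'}$ and $H(\zeta')\notin\tilde Q_{\sigma i}$. It follows that
\[\norm{\zeta-\zeta'}\ge\tfrac12\theta^{j+1},\qquad\norm{H(\zeta)-H(\zeta')}\ge(\tfrac12-a_{j+2})r_{j+1}\ge c\,r_j\ell_j^{-2}.\]
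If $\zeta'\in Q_\sigma$, these two distances are at most $C\theta^j$ and $Cr_j$, and the assertion follows. If $\zeta'\notin Q_\sigma$, then $j=0$. In this case the two distances are bounded below and differ by at most $2\sqrt k$, so they are comparable.
\end{proof}

We can now define the mapping. Let $A\ge2\gamma+2$ and put
\[a_j=\tfrac12(1-\ell_j^{-2}),\qquad\lambda_j=\Big(\frac{\ell_j+D}{\ell_0+D}\Big)^A,\qquad a_j'=a_j\,\frac{\lambda_{j-1}}{\lambda_j}.\]
Here $D>0$ is so large that $\lambda_{j-1}/\lambda_j\ge\frac23$ for all $j$. Since $a_j\ge\frac38$, we get $\frac14\le a_j'\le a_j<\frac12$. So Lemma \ref{LemDist} applies to both sequences, and
\[r_j':=a_1'\cdots a_j'=r_j/\lambda_j,\qquad\lambda_j\asymp\ell_j^A.\]
Let $H$ and $G$ be associated with $(a_j)$ and $(a_j')$, respectively, and put $K=H(K_0)$, $K'=G(K_0)$. Finally, let
\begin{equation}\label{EqF}
W(w,\xi)=\Big(\ell(|w|)\frac{w^2}{|w|},\,\xi\Big),\quad W(0,\xi)=(0,\xi),\qquad F=H\circ W\circ G^{-1}.
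\end{equation}
The first component of $W$ is $w\mapsto w^2$ followed by a radial homeomorphism. So $W$ and $F$ are continuous and open. For $w\ne0$ the derivative of this component has the singular values $R'(|w|)$ and $2\ell(|w|)$, which lie between $\ell(|w|)/2$ and $2\ell(|w|)$. Thus $W$ is a local diffeomorphism off the axis, and \eqref{EqPlanar} gives
\begin{equation}\label{EqW}
\norm{W(\zeta)-W(\zeta')}\le CR(\norm{\zeta-\zeta'}).
\end{equation}
In what follows, constants may depend on $k$, $A$ and $\ell$.

\begin{lemma}\label{LemF}
Let $\zeta\ne\zeta'$, $j=\iota(\zeta,\zeta')$, $x=G(\zeta)$ and $x'=G(\zeta')$. Then
\begin{equation}\label{EqKey}
c\,\ell_j\,\frac{\norm{W(\zeta)-W(\zeta')}}{\norm{\zeta-\zeta'}}\le\frac{\norm{F(x)-F(x')}}{\norm{x-x'}}\le C\ell_j^{A+2\gamma}\,\frac{\norm{W(\zeta)-W(\zeta')}}{\norm{\zeta-\zeta'}}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega=W(\zeta)$ and $\omega'=W(\zeta')$. We may assume $\omega\ne\omega'$. For $\zeta_0\in\Ax$ we have
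\begin{equation}\label{EqAxis}
\norm{\zeta-\zeta_0}\le\norm{W(\zeta)-\zeta_0}\le CR(\norm{\zeta-\zeta_0}).
\end{equation}
Hence $\delta(\zeta)\le\delta(\omega)\le CR(\delta(\zeta))$, and likewise for $\zeta'$. Since $|w|\le\delta(\zeta)$ and $W$ preserves $\xi$, we also have $\norm{\zeta-\zeta'}\le\norm{\omega-\omega'}+\delta(\zeta)+\delta(\zeta')$. Together with \eqref{EqW} this gives
\[\tfrac12\Delta(\zeta,\zeta')\le\Delta(\omega,\omega')\le CR(\Delta(\zeta,\zeta')).\]
For $j'=\iota(\omega,\omega')$ we obtain from \eqref{EqLevel} that $c\,\theta^j\le\theta^{j'}\le C\theta^j\ell_j$. In particular $j'\le j+C$ and $\ell_{j'}\le C\ell_j$.

The numbers $\rho_l=r_l/\theta^l$ satisfy $1\le\rho_{l+1}/\rho_l\le1/\theta$. Therefore $c\,\rho_j/\ell_j\le\rho_{j'}\le C\rho_j$. Lemma \ref{LemDist} now yields
\[c\,\rho_j\ell_j^{-\gamma-1}\le\frac{\norm{H(\omega)-H(\omega')}}{\norm{\omega-\omega'}}\le C\rho_j\ell_j^\gamma,\qquad
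c\,\rho_j\ell_j^{-A-\gamma}\le\frac{\norm{x-x'}}{\norm{\zeta-\zeta'}}\le C\rho_j\ell_j^{-A+\gamma}.\]
We divide these estimates and use $A-2\gamma-1\ge1$.
\end{proof}

\begin{proposition}\label{PropF}
The mapping \eqref{EqF} is tangentially smooth, and $\Sigma_F=\{(x,F(x))\mid x\in G(\Ax)\}$. It has modulus $t\,\ell(t^{1/\beta})^{A+2\gamma+1}$, where $\beta\in(0,1)$ is given by $\theta^\beta=\frac23$.
\end{proposition}
\begin{proof}
For $\zeta\notin K_0$ let $\iota(\zeta)$ be the largest generation of a model cube containing $\zeta$, and $0$ if there is none. For $\zeta'$ near $\zeta$ we have $\iota(\zeta)-1\le\iota(\zeta,\zeta')\le\iota(\zeta)$. Let $\zeta\notin\Ax$ and $x=G(\zeta)$. Then $\norm{\nabla W(\zeta)^{-1}}\le1$, and letting $\zeta'\to\zeta$ in \eqref{EqKey} gives
\begin{equation}\label{EqDer}
\norm{\nabla F(x)^{-1}}\le C/\ell_{\iota(\zeta)},\qquad\norm{\nabla F(x)}\le C\ell_{\iota(\zeta)}^{A+2\gamma}\,\ell(|w|).
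\end{equation}

Put $J(\zeta)=\nabla W(\zeta)^{-1}$ off the axis. On the axis let $J(\zeta)$ be the projection $(w,\xi)\mapsto(0,\xi)$. Since $\ell(|w|)\to\infty$ as $w\to0$, the field $J$ is continuous. Define
\[M(G(\zeta))=\nabla G(\zeta)\,J(\zeta)\,\nabla H(W(\zeta))^{-1}\quad(\zeta\notin K_0),\qquad M=0\text{ on }K'.\]
Then $M$ is continuous off $K'$ and equals $(\nabla F)^{-1}$ off $G(\Ax)$. As $\iota(\zeta)\to\infty$ for $\delta(\zeta)\to0$, the first estimate in \eqref{EqDer} and the density of the complement of $G(\Ax)$ show that $M$ is continuous everywhere.

Next we check \eqref{EqExp} at $x=G(\zeta)$. For $\zeta\notin\Ax$ it follows from the inverse function theorem. For $\zeta\in\Ax$ we have $W(\zeta)=\zeta$, and for $\zeta'=(w',\xi')$
\[\zeta'-\zeta=J(\zeta)\big(W(\zeta')-\zeta\big)+(w',0).\]
If $w'\neq0$, then $|w'|\le\norm{W(\zeta')-\zeta}/\ell(|w'|)$. So the last term is $o(\norm{W(\zeta')-\zeta})$ as $\zeta'\to\zeta$. If $\zeta\notin K_0$, then $G$ and $H$ are diffeomorphisms near $\zeta$, and \eqref{EqExp} follows. If $\zeta\in K_0$, then \eqref{EqKey} and \eqref{EqAxis} give
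\[\norm{x'-x}\le C\ell_j^{-1}\norm{F(x')-F(x)},\qquad j=\iota(\zeta,\zeta'),\]
and $j\to\infty$ as $x'\to x$. This is \eqref{EqExp} with $M(x)=0$.

By Lemma \ref{LemCrit}, $F$ is tangentially smooth. Since $W(-w,\xi)=W(w,\xi)$, the same lemma shows that all graph points over $G(\Ax)$ belong to $\Sigma_F$. Near all other points $F$ is smooth.

It remains to estimate the modulus. Let $0<t=\norm{x-x'}\le1$, and use the notation of Lemma \ref{LemF}. By \eqref{EqLevel} we have $\theta^j\ge c\min\{1,\norm{\zeta-\zeta'}\}$, so $\ell_j\le C\ell(\norm{\zeta-\zeta'})$. From \eqref{EqKey} and \eqref{EqW} we get
\[\norm{F(x)-F(x')}\le Ct\,\ell(\norm{\zeta-\zeta'})^{A+2\gamma+1}.\]
Since $r_j'\le2^{-j}$ and $\ell_j\le C(1+j)$, we have $r_j'\ell_j^\gamma\le C\theta^{\beta j}$. If $\norm{\zeta-\zeta'}\le1$, Lemma \ref{LemDist} therefore gives
\[t\le C\theta^{(\beta-1)j}\norm{\zeta-\zeta'}\le C\norm{\zeta-\zeta'}^\beta.\]
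So in every case $\norm{\zeta-\zeta'}\ge ct^{1/\beta}$, and $\ell(\norm{\zeta-\zeta'})\le C\ell(t^{1/\beta})$ by \eqref{EqGauge}.
\end{proof}

\begin{theorem}\label{ThMain}
Let $k=\min\{n,m\}\ge3$.
\begin{enumerate}
\item[(i)] For every $p\in[1,k)$ there are an exponent $C=C(k,p)$ and a tangentially smooth mapping $F\in W^{1,p}_\loc(\R^n;\R^m)$ with modulus $t|\log t|^{C}$ such that $\Hd^n(\Sigma_F)>0$.
\item[(ii)] For every modulus $\mu$ weaker than Lipschitz there is a tangentially smooth mapping $F:\R^n\to\R^m$ with modulus $\mu$ such that $\Sigma_F$ has Hausdorff dimension $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume first that $n=m=k$, and let $F$ be given by \eqref{EqF}. By Proposition \ref{PropF}, the projection of $\Sigma_F$ onto the range space is $H(\Ax)$, which contains $K$.

ad (i): Take the logarithmic gauge, so that $\ell_j\asymp1+j$. The modulus is then as claimed, and $K$ has Lebesgue measure
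\[\lim_{j\to\infty}2^{kj}(2r_j)^k=2^k\prod_{j\ge1}(1-\ell_j^{-2})^k>0.\]
Hence $\Hd^k(\Sigma_F)>0$. We show that $F\in W^{1,p}_\loc$ if $A$ is large.

The projection of $K'$ onto a coordinate hyperplane has $(k-1)$-dimensional measure at most $(2^{j+1}r_j')^{k-1}\le C\lambda_j^{1-k}$ for every $j$, so it is null. The set $G(\Ax)\setminus K'$ is a smooth manifold of dimension $k-2$. Thus almost every line parallel to a coordinate axis misses $G(\Ax)$, and $F$ is smooth along such lines. It suffices to prove that $\norm{\nabla F}^p$ is locally integrable.

On the set $\{\iota(\zeta)=j\}$, Lemma \ref{LemDist} bounds the Jacobian determinant of $G$ by $C(\ell_j^\gamma r_j'\theta^{-j})^k$. A model cube $Q_\sigma$ of generation $j$ is centered on the axis, so \eqref{EqGauge} gives
\[\int_{Q_\sigma}\ell(|w|)^p\,d\zeta=\theta^{jk}\int_Q\ell(\theta^j|w|)^p\,d\zeta\le C\theta^{jk}\ell_j^p.\]
There are $2^{kj}$ such cubes, and $2^jr_j'\le C\ell_j^{-A}$. By \eqref{EqDer} we obtain for $j\ge1$
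\[\int_{G(\{\iota=j\})}\norm{\nabla F}^p\,dx\le C\ell_j^{\,p(A+2\gamma+1)+k\gamma-kA}.\]
As $p<k$, we can choose $A$ such that the exponent is at most $-2$. The sum over $j$ then converges. On $G(\{\iota=0\})$ local integrability follows from \eqref{EqDer} and the local integrability of $\ell(|w|)^p$.

ad (ii): Take $A=2\gamma+2$. Choose the gauge such that $\ell(t^{1/\beta})^{A+2\gamma+1}\le\mu(t)/t$ for small $t$; this is possible since $\beta$ and $\gamma$ depend only on $k$. Then $F$ has modulus $\mu$.

Consider the probability measure on $K$ which gives mass $2^{-kj}$ to every image cube of generation $j$. A ball of radius $r\in[r_{j+1},r_j]$ meets a bounded number of these cubes. Moreover $r_j^{1/j}\to\frac12$, because $a_j\to\frac12$. So the ball has mass at most $C_\epsilon r^{k-\epsilon}$ for every $\epsilon>0$, and $K$ has Hausdorff dimension $k$. Hence $\Sigma_F$ has dimension at least $k$. The dimension is not larger, since by \eqref{EqExp} the graph of $F$ is a countable union of Lipschitz graphs over subsets of the range space.

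For general $n$ and $m$ we use the mapping $\R^k\times\R^{n-k}\ni(x,x'')\mapsto(F(x),0)\in\R^k\times\R^{m-k}$. Up to the order of the coordinates, its graph is $\gph F\times\R^{n-k}\times\{0\}$. So it is tangentially smooth, with the same modulus and Sobolev class as $F$. Its exceptional set is $\Sigma_F\times\R^{n-k}\times\{0\}$, which projects onto a set containing $K\times\R^{n-k}$.
\end{proof}

\begin{remark}
Tangentially smooth mappings are \ssstar\ everywhere. Thus Theorem \ref{ThMain}(i) shows that in Theorem \ref{ThAE} neither the bound $k\le2$ nor, for $k\ge3$, the Sobolev exponent $k$ can be improved. For $k\ge3$ the critical power of the logarithm lies between $1/k$ and a finite constant. Its value remains open.
\end{remark}

\begin{remark}
The mappings of Theorem \ref{ThMain} satisfy $T_\Omega=\widehat T_\Omega$ everywhere. This is strict proto-differentiability in the earlier sense of Rockafellar \cite{Ro89}, cf.\ \cite[Section 2.2]{Gf24}. So the two notions can differ on a set of positive $\Hd^n$-measure, even for single-valued H\"older mappings.

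The equivalence of regularity properties in \cite[Theorem 3.6]{Gf24} is lost as well under the earlier notion. For $n=m=k$, the graphical derivative and the coderivative of \eqref{EqF} have the graphs $\rge(M(x),I)$ and $\rge(M(x)^T,I)$. Hence $F$ is metrically regular and strongly metrically subregular at every point. But it is not locally injective, and so not strongly metrically regular, at any point of $G(\Ax)$. In case (i) the image of this set has positive Lebesgue measure.
\end{remark}

\end{document}
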